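\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Limits on the initial approximation in the Broyden quasi-Newton\\ secant-type method for mixed generalized equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local theory of the Broyden quasi-Newton secant-type method assumes $\kappa\delta<1/2$, where $\kappa$ is a constant of metric regularity and $\delta$ bounds the error of the initial matrix. We ask how far $1/2$ can be raised if every local run is to converge linearly with constants independent of the dimension $n$. For isolated solutions in the interior of the feasible set, under the usual Lipschitz assumptions, the best constant lies between $0.77$ and an explicit number $\rho_*\approx0.8027$. For runs with nonincreasing errors it is exactly $\rho_*$. For $5/6<\kappa\delta<1$ we construct linear systems on which the error of Broyden's method grows geometrically for $n-1$ steps. In this range the worst-case radius of convergence is $e^{-\Theta(n)}$, and the method can diverge in Hilbert space. At a boundary solution, conditional gradient projections with forcing terms in $[1/4,1/2]$ can make the radius exponentially small even when $\kappa\delta<1/2$.
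\end{abstract}

\noindent
{\bf Keywords:} Generalized equations, Broyden update, secant method, metric regularity, radius of convergence, lower bounds, conditional gradient method.

\medskip
\noindent
{\bf AMS subject classification:} 65K15, 65H10, 49M15, 90C53.

\section{Introduction}

Generalized equations give a common form to nonlinear systems, complementarity problems and variational inequalities, and much of the theory of Newton's method extends to them \cite{DR}. When derivatives are expensive, one may replace them by matrices generated by the update of Broyden \cite{Broyden}. The user must then supply a matrix as well as a starting point, and needs to know how accurate that matrix has to be. For large problems, the answer should not deteriorate with the number of unknowns.

In this paper, we study that question for the problem
\begin{equation}\label{eq:prob}
\mbox{find}\quad x\in C\quad\mbox{such that}\quad f(x)+g(x)+F(x)\ni0.
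\end{equation}
Here $\Omega\subseteq\R^n$ is open, $C\subseteq\Omega$ is closed and convex, $f:\Omega\to\R^n$ is of class $C^1$, $g:\Omega\to\R^n$ is continuous, and $F:\R^n\rightrightarrows\R^n$ has closed graph.

C\u{a}tina\c{s} \cite{Catinas} combined the derivative of $f$ with a divided difference of $g$, and Geoffroy and Pi\'etrus \cite{GP} extended this scheme to inclusions. Inexact projections computed by the conditional gradient (CondG) method were used in \cite{GM,OFS} to keep Newton iterates feasible. Da Silva Junior, Ferreira and Silva \cite{SFS} joined these devices with the Broyden update. Their method solves
\begin{equation}\label{eq:sub}
f(x_k)+g(x_k)+\big(B_k+[x_{k-1},x_k;g]\big)(y_k-x_k)+F(y_k)\ni0
\end{equation}
and projects $y_k$ inexactly onto $C$, with a forcing term $\theta_k$. Suppose that $f+g+F$ is metrically regular at a solution $x_*$ with constant $\kappa$, and that $\|B_0-f'(x_*)\|\le\delta$. Under Lipschitz assumptions, their main theorem asserts the existence of a locally, linearly convergent sequence when
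\begin{equation}\label{eq:old}
\rho:=\kappa\delta<1/2,\qquad \sup\nolimits_k\theta_k<1/2.
\end{equation}

The bound on $\rho$ also appears in the Hilbert space theory of Arag\'on Artacho, Belyakov, Dontchev and L\'opez \cite{ABDL}. It comes from bounded deterioration \cite{BDM}: one step multiplies the error by at most about $\rho/(1-\rho)$. The same restriction, in the Frobenius norm, underlies the explicit rates of Lin, Ye and Zhang \cite[Lemma~1]{LYZ}. For Hilbert spaces see also \cite{Griewank,Sachs}. On the other hand, Broyden's method solves a linear system in at most $2n$ steps whenever it is well defined \cite{Gay}, which is the case for $\rho<1$. That theorem gives no bound on the intermediate iterates. We know of no published dimension-free constant above $1/2$, and of no published obstruction below $1$.

We reduce this interval to one of length less than $0.033$. Let $\omega_*\approx0.63344$ be the unique zero in $(0,\pi)$ of the increasing function
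\begin{equation}\label{eq:rhostar}
\chi(\omega):=2\omega+3\sin\omega-(\pi+\omega)\cos\omega,
\qquad\mbox{and let}\qquad
\rho_*:=\frac1{4\sin(\omega_*/2)}\approx0.8027.
\end{equation}
The first three results below concern an isolated solution in the interior of $C$, under the Lipschitz and regularity assumptions of \cite{SFS}.
\begin{itemize}
\item If $\rho<0.77$, every run that starts near $x_*$ and uses nearby solutions of \eqref{eq:sub} converges R-linearly, with a radius and a rate independent of $n$. For runs with nonincreasing errors, $\rho<\rho_*$ suffices (Theorem~\ref{th:conv}).
\item Neither statement extends to $\rho=\rho_*$, so the second is sharp (Theorem~\ref{th:ge}). The subproblems in this example have several solutions.
\item For $5/6\le\rho<1$ there are linear systems on which the unique run multiplies the error by $(6\rho/5)^2$ at each of its first $n-1$ steps (Theorem~\ref{th:lin}). For $5/6<\rho<1$ the worst-case radius of convergence is $e^{-\Theta(n)}$ (Corollary~\ref{cor:radius}).
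\item If $x_*$ is on the boundary of $C$, the CondG procedure can make the radius exponentially small within the range \eqref{eq:old} (Theorem~\ref{th:condg}).
\end{itemize}
Beyond $\rho=1/2$ a single step can increase the error, so the convergence proof must use what the update has learned from earlier steps. Its main ingredient is a potential built from a matrix function of the accumulated projections. The examples in the second and third items use stationary sequences, through formulas known from the Kaczmarz algorithm \cite{KM,HS}.

Section~\ref{sec:pre} collects notation and standard facts. Section~\ref{sec:method} states the method, proves the convergence theorem and constructs the examples. Section~\ref{sec:con} describes what remains open.

\section{Preliminaries}\label{sec:pre}

Vectors carry the Euclidean norm and matrices the induced norm, while $\|\cdot\|_{\rm F}$ is the Frobenius norm. The closed ball with center $x$ and radius $r$ is $B_r[x]$. Functions of symmetric matrices are defined by the spectral theorem.

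\subsection{Divided differences and set-valued mappings}

\begin{definition}
A \emph{divided difference} of $g$ is a family of matrices $[x,y;g]$, $x,y\in\Omega$, with $[x,y;g](y-x)=g(y)-g(x)$.
\end{definition}

\begin{definition}
A mapping $G:\Omega\rightrightarrows\R^n$ with locally closed graph and $0\in G(x_*)$ is \emph{metrically regular} at $x_*$ for $0$, with constants $\kappa,a,b>0$, if
\[
\operatorname{dist}(x,G^{-1}(v))\le\kappa\operatorname{dist}(v,G(x)),\qquad x\in B_a[x_*],\quad v\in B_b[0].
\]
\end{definition}

\subsection{Analytic functions}

We write $\lambda$ for normalized arc length on the unit circle and use three classical facts; see \cite{Garnett,Musk}.

First, if $K$ is analytic in the unit disc, $\operatorname{Re}K>0$ and $K(0)=1$, then there is a probability measure $\mu$ on the circle with
\begin{equation}\label{eq:herglotz}
K(z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta).
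\end{equation}
On any open arc to which $K$ extends continuously, $d\mu=\operatorname{Re}K\,d\lambda$.

Second, if $W>0$ is continuous on the circle, then the squared modulus of the function $\exp\big(\frac12\int\frac{\zeta+z}{\zeta-z}\log W\,d\lambda\big)$ has boundary values $W$.

Third, let $\xi$ be a bounded measurable real function with compact support in $\R$. On any open interval where $\xi$ is H\"older continuous, the integral $\frac1\pi\int\frac{\xi(z)}{z-\zeta}\,dz$ extends continuously from the upper half-plane, and its imaginary part there equals $\xi$ (Plemelj--Privalov).

\section{Broyden Quasi-Newton Secant-Type Method}\label{sec:method}

We first recall the two algorithms of \cite{SFS}. The inner procedure starts at the current iterate.

\begin{algorithm}\label{alg:condg}{\bf(CondG procedure)}
\begin{description}
\item[Input] $y\in\R^n$, $x\in C$ and $\theta\ge0$. Set $w=x$.
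\item[Step 1] Let $z$ minimize $\ip{w-y}{\cdot}$ over $C$, and compute the gap $\Delta=\ip{w-y}{w-z}$.
\item[Step 2] If $\Delta\le\theta\|y-x\|^2$, return $w$.
\item[Step 3] Replace $w$ by $w+\min\{1,\Delta/\|z-w\|^2\}(z-w)$ and go to Step 1.
\end{description}
\end{algorithm}

\begin{algorithm}\label{alg:main}{\bf(Broyden quasi-Newton secant-type method)}
\begin{description}
\item[Step 0] Take $x_{-1},x_0\in C$, a matrix $B_0$ and numbers $\theta_k\ge0$. Set $k=0$.
\item[Step 1] Stop if $x_k$ solves \eqref{eq:prob}. Otherwise choose a solution $y_k$ of \eqref{eq:sub}, and put
\[
s_k=y_k-x_k,\qquad B_{k+1}=B_k+\frac{(f(y_k)-f(x_k)-B_ks_k)s_k^\top}{\|s_k\|^2}.
\]
\item[Step 2] Let $x_{k+1}=y_k$ if $y_k\in C$. Otherwise obtain $x_{k+1}$ from Algorithm~\ref{alg:condg} with input $y_k,x_k,\theta_k$. Increase $k$ by one and go to Step 1.
\end{description}
\end{algorithm}

A \emph{run} is a sequence produced by Algorithm~\ref{alg:main}. For $g=0$, $F\equiv\{0\}$ and $C=\R^n$, this is the classical method of Broyden. Given nonzero steps $s_k$, we write
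\[
u_k:=s_k/\|s_k\|,\qquad P_k:=I-u_ku_k^\top,\qquad T_0:=I,\qquad T_{k+1}:=T_kP_k.
\]
Put $E:=B_0-f'(x_*)$. The update gives
\begin{equation}\label{eq:B}
B_k=f'(x_*)+ET_k+D_k,\qquad D_0=0,\qquad D_{k+1}=D_kP_k+(J_k-f'(x_*))u_ku_k^\top,
\end{equation}
where $J_k$ is the mean of $f'$ on the segment $[x_k,y_k]$. In particular, $D_k=0$ when $f$ is linear.

\subsection{Convergence analysis}

Let $G:=f+g+F$ and $0\in G(x_*)$. We use the following assumptions.
\begin{itemize}
\item[{\bf(A0)}] $f'$ is Lipschitz continuous on $\Omega$ with constant $L$.
\item[{\bf(A1)}] $\|[y,z;g]-[x,y;g]\|\le M\|z-x\|$ for all $x,y,z\in\Omega$.
\item[{\bf(A2)}] $G$ is metrically regular at $x_*$ for $0$ with constants $\kappa,a,b$.
\item[{\bf(A3)}] $B_{2a}[x_*]\subseteq\Omega$, and $x_*$ is the only point of $G^{-1}(0)$ in this ball.
\end{itemize}
The first three are those of \cite{SFS}, where (A1) is expressed as a bound on second order divided differences. Under strong metric regularity, (A3) holds after reducing $a$. Together, (A2) and (A3) imply
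\begin{equation}\label{eq:subreg}
\|y-x_*\|\le\kappa\|v\|\qquad\mbox{whenever }y\in B_a[x_*]\mbox{ and }v\in G(y).
\end{equation}

We now define the potential. For $d\in[0,1)$, let
\[
w(z):=\frac{\sqrt{z-d}}{2\pi},\qquad V_d(m):=\int_1^\infty w(z)\Big(\frac1{z-m}-\frac1z\Big)dz,\qquad0\le m<1.
\]
This function is nonnegative and increasing. For example, $V_0(m)=\pi^{-1}\sqrt m\operatorname{artanh}\sqrt m$. For $\nu>0$, put
\[
\xi(z):=\arctan(\nu\sqrt{z-d}),\qquad \ell:=\frac1\pi\int_d^1\xi(z)\,dz,\qquad
\Sigma:=\frac{\sqrt{1-d}+\sqrt d\arcsin\sqrt d}{\pi},
\]
\[
h_d(\nu):=\frac3{4\nu}-\frac{\nu d}4-\frac{\nu\ell}2+\Sigma.
\]
The next lemma bounds the change of the potential under one update.

\begin{lemma}\label{le:pot}
Let $A$ be symmetric with eigenvalues in $[0,1)$, let $\|u\|=1$, and put $P=I-uu^\top$. If $y-x$ is a multiple of $u$, then for every $d\in[0,1)$ and $\nu>0$,
\[
\ip{V_d(A)x}x-\ip{V_d(PAP)y}y\ \ge\ \ip xu^2\Big(\frac\nu4\ip{Au}u+h_d(\nu)\Big)-\frac{\|x\|^2}\nu.
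\]
\end{lemma}

\begin{proof}
We first derive two scalar identities, using the standard solution of a Riemann--Hilbert problem \cite{Musk}. With the principal square root, define
\[
t(\zeta):=\exp\Big(\frac1\pi\int_d^1\frac{\xi(z)}{z-\zeta}\,dz\Big),\qquad
p(\zeta):=\frac{t(\zeta)}2\big(1+\nu\sqrt{d-\zeta}\big).
\]
The function $t$ is analytic off $[d,1]$ and real on the rest of the real axis. At infinity, $t(\zeta)=1-\ell/\zeta+O(\zeta^{-2})$. It is bounded near $1$, where its exponent equals $\pi^{-1}\xi(1)\log(\zeta-1)+O(1)$.

As $\zeta$ tends to $z\in[d,1)$ from above, the two factors of $p$ have limiting arguments $\xi(z)$ and $-\xi(z)$. Thus $p$ has real continuous boundary values on $(-\infty,1)$. By reflection, it is analytic off $[1,\infty)$. Its upper and lower boundary values at $z>1$ are $p_\pm=\frac t2(1\mp2\pi i\nu w)$, so
\[
p_+^j-p_-^j=-2\pi i\,\nu\,w\,t^j,\qquad j=1,2.
\]
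For $m\in[0,1)$ and large $R$, Cauchy's formula in the slit disc gives
\[
p(m)^j=-\nu\int_1^{d+R}\frac{w(z)t(z)^j}{z-m}\,dz+\frac1{2\pi i}\int_{|\zeta-d|=R}\frac{p(\zeta)^j}{\zeta-m}\,d\zeta.
\]
To evaluate the last term, write
\[
p=\frac t2+\frac\nu2\,t\sqrt{d-\zeta},\qquad
p^2=\frac{t^2}4\big(1+\nu^2(d-\zeta)\big)+\frac\nu2\,t^2\sqrt{d-\zeta}.
\]
The first summands are meromorphic at infinity. They contribute their polynomial parts at $m$, namely
\[
\Pi_1(m)=\tfrac12,\qquad\Pi_2(m)=\tfrac14\big(1+\nu^2(d-m+2\ell)\big).
\]
The mean of $\sqrt{d-\zeta}$ on the circle is $2\sqrt R/\pi$, so each second summand contributes $\nu\sqrt R/\pi+o(1)$. Direct integration gives $\int_1^{d+R}w(z)z^{-1}dz=\sqrt R/\pi-\Sigma+o(1)$. Letting $R\to\infty$, we obtain
\begin{equation}\label{eq:cauchy}
\nu\int_1^\infty w(z)\Big(\frac{t(z)^j}{z-m}-\frac1z\Big)dz=\Pi_j(m)-p(m)^j+\nu\Sigma,\qquad j=1,2.
\end{equation}

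Now fix $z\ge1$, and put $Q=(zI-A)^{-1}$ and $\alpha=\ip xu$. The Schur complement formula reads
\[
Q_+:=(zI-PAP)^{-1}=Q-\frac{Quu^\top Q}{\ip{Qu}u}+\frac{uu^\top}z.
\]
The symmetric matrix $Q_+-I/z$ annihilates $u$, so its quadratic form has the same value at $x$ and at $y$. With $t=t(z)$, it follows that
\begin{align*}
\ip{(Q-I/z)x}x-\ip{(Q_+-I/z)y}y&=\frac{\ip{Qx}u^2}{\ip{Qu}u}-\frac{\alpha^2}z\\
&\ge2\alpha\ip{(tQ-I/z)x}u-\alpha^2\ip{(t^2Q-I/z)u}u.
\end{align*}
Multiply by $\nu w(z)$, integrate over $[1,\infty)$, and apply \eqref{eq:cauchy} to the eigenvalues of $A$. If $J$ denotes the left side of the asserted inequality, then
\begin{align*}
\nu J&\ge\alpha^2\big(1+\nu\Sigma-\ip{\Pi_2(A)u}u\big)-2\alpha\ip{p(A)u}x+\alpha^2\|p(A)u\|^2\\
&=\nu\alpha^2\Big(\frac\nu4\ip{Au}u+h_d(\nu)\Big)+\|x-\alpha p(A)u\|^2-\|x\|^2.
\end{align*}
Dropping the middle term proves the lemma.
\end{proof}

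We need two facts about $h_d$.

\begin{lemma}\label{le:num}
{\rm(a)} For $0.5\le\sigma\le4.35$,
\[
\Xi(\sigma):=\frac{\sigma-2}{1.54}+h_0(1.54\,\sigma)-0.054\,\sigma(\sigma-2)>0.
\]
{\rm(b)} If $d=\sin^2(\omega_*/2)$, then $h_d(4\rho_*)=0$.
\end{lemma}

\begin{proof}
(a) Differentiation shows that $\arctan v\ge3v/(3+v^2)$ for $v\ge0$. Computing $\ell$ and taking $v=1/\nu$, we get
\[
h_0(\nu)=\frac3{4\nu}+\frac3{2\pi}-\frac{1+\nu^2}{2\pi\nu}\arctan\nu
\ \ge\ \frac2\pi-\frac\nu4+\frac1{2\nu}+\frac1{\pi(1+3\nu^2)}.
\]
Hence
\[
\sigma\,\Xi(\sigma)\ge0.324-0.6621\sigma+0.372\sigma^2-0.054\sigma^3+\frac{\sigma}{\pi(1+7.12\sigma^2)}.
\]
The cubic polynomial on the right equals
\[
(\sigma-2)(4.35-\sigma)(0.054\sigma-0.0291)+0.07083-0.007515\sigma,
\]
which is positive on $[2,4.35]$. On $[0.5,2]$ we have $(2-\sigma)(1+7.12\sigma^2)\le1.5+7.12\cdot32/27<10$, so the last fraction is at least $0.031\sigma(2-\sigma)$. Adding this to the cubic gives
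\[
(\sigma-1.25)^2(0.206-0.054\sigma)+0.002125-0.000725\sigma>0.
\]

(b) Put $\beta=\omega_*/2$, so that $\nu=4\rho_*=1/\sin\beta$. Then $\pi\ell=\pi/2-\beta-\sin\beta\cos\beta$ and $\pi\Sigma=\cos\beta+\beta\sin\beta$. Substitution gives $4\pi h_d(\nu)/\nu=\chi(\omega_*)=0$.
\end{proof}

The following proposition contains the quantitative part of the convergence theorem.

\begin{proposition}\label{pr:seq}
Let $0\le\rho<1$. In each case below there are $\eta\in(0,1-\rho)$, $q\in(0,1)$ and $c\ge1$ with the following property. If $x_0,\dots,x_N\in\R^n$ have nonzero steps $s_k=x_{k+1}-x_k$ and
\begin{equation}\label{eq:rec}
\|x_{k+1}\|\le\rho\|T_ks_k\|+\eta\|s_k\|,\qquad0\le k<N,
\end{equation}
then $\|x_N\|\le cq^N\|x_0\|$.
\begin{itemize}
\item[\rm(i)] $\rho<0.77$. The three constants depend only on $\rho$.
\item[\rm(ii)] $\rho<\rho_*$, and only sequences with $\|x_0\|\ge\dots\ge\|x_N\|$ are considered. The three constants depend only on $\rho$.
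\item[\rm(iii)] $\rho<1$. Here $c=e^{c_1n}$, and $\eta,q,c_1$ depend only on $\rho$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $\bar\rho=0.77$ in case (i), and any $\bar\rho\in(\rho,\rho_*)$ in case (ii). Let $\eta\le\bar\rho-\rho$ and define
\[
A_k:=(\rho/\bar\rho)^2T_k^\top T_k,\qquad m_k:=\ip{A_ku_k}{u_k},\qquad v_k:=\ip{V_d(A_k)x_k}{x_k}.
\]
Then $A_{k+1}=P_kA_kP_k$, and
\begin{equation}\label{eq:equiv}
0\le v_k\le V_d(\rho^2/\bar\rho^2)\|x_k\|^2.
\end{equation}
From \eqref{eq:rec} we obtain
\begin{equation}\label{eq:sq}
\|x_{k+1}\|\le\bar\rho\|s_k\|,\qquad\|x_{k+1}\|^2\le(\bar\rho^2m_k+3\eta)\|s_k\|^2.
\end{equation}
Fix $k$ and put $\alpha=-\ip{x_k}{u_k}$. Since $\ip{x_{k+1}}{u_k}=\|s_k\|-\alpha$, the first inequality in \eqref{eq:sq} shows that $\alpha>0$. With $\sigma:=\|s_k\|/\alpha$, we have
\begin{equation}\label{eq:geom}
\frac1{1+\bar\rho}\le\sigma\le\frac1{1-\bar\rho},\qquad
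\alpha\ge\frac{1-\bar\rho}{1+\bar\rho}\|x_k\|,\qquad
\|x_{k+1}\|^2-\|x_k\|^2=\alpha^2\sigma(\sigma-2).
\end{equation}

(i) Apply Lemma~\ref{le:pot} with $d=0$ and $\nu=2\bar\rho\sigma$. By \eqref{eq:sq} and \eqref{eq:geom},
\[
v_k-v_{k+1}\ge\frac{\bar\rho^2m_k\|s_k\|^2-\|x_k\|^2}\nu+\alpha^2h_0(\nu)
\ge\alpha^2\Big(\frac{\sigma-2-3\eta\sigma}{2\bar\rho}+h_0(2\bar\rho\sigma)\Big).
\]
Here $0.5\le\sigma\le4.35$. Thus $W_k:=v_k+0.054\|x_k\|^2$ satisfies
\[
W_k-W_{k+1}\ge\alpha^2\big(\Xi(\sigma)-9\eta\big).
\]
By Lemma~\ref{le:num}(a), we may take $9\eta$ smaller than the minimum of $\Xi$ on this interval. Then $W_k-W_{k+1}$ is at least a fixed positive multiple of $\|x_k\|^2$. By \eqref{eq:equiv}, $W_k$ lies between two fixed positive multiples of $\|x_k\|^2$. Therefore $W_k$ decreases geometrically, and the assertion follows.

(ii) Take $d=\sin^2(\omega_*/2)$ and $\nu=4\rho_*$, and put $\Lambda=\rho_*^2/\bar\rho^2>1$. Monotonicity and \eqref{eq:geom} give $\|s_k\|\le2\alpha\le2\|x_k\|$. By Lemmas~\ref{le:pot} and~\ref{le:num}(b), together with \eqref{eq:sq},
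\[
\nu(v_k-v_{k+1})\ge4\rho_*^2\alpha^2m_k-\|x_k\|^2\ge\Lambda\|x_{k+1}\|^2-(1+12\Lambda\eta)\|x_k\|^2.
\]
Thus $W_k:=\nu v_k+\Lambda\|x_k\|^2$ decreases by at least $(\Lambda-1-12\Lambda\eta)\|x_k\|^2$. For small $\eta$ we conclude as in (i).

(iii) This is the Frobenius norm argument of \cite{BDM}. Put $t_k=\|T_ku_k\|$. Since $\|T_{k+1}\|_{\rm F}^2=\|T_k\|_{\rm F}^2-t_k^2$, we have $\sum t_k^2\le n$. With $\eta=(1-\rho)/5$, inequality \eqref{eq:rec} gives $\|s_k\|\le\|x_k\|/(4\eta)$, and hence
\[
\|x_{k+1}\|\le\Big(\frac14+\frac{t_k}{4\eta}\Big)\|x_k\|\le\frac12\exp\Big(\frac{t_k^2}{8\eta^2}\Big)\|x_k\|.
\]
Multiplying these inequalities proves the claim with $q=1/2$ and $c_1=1/(8\eta^2)$.
\end{proof}

We can now prove the convergence theorem.

\begin{theorem}\label{th:conv}
Assume {\bf(A0)}--{\bf(A3)}, $B_a[x_*]\subseteq C$, $\|B_0-f'(x_*)\|\le\delta$ and $\rho=\kappa\delta<1$. There are positive constants $r,\tau,c,c_1$ and $q\in(0,1)$, depending only on $\kappa,\delta,L,M,a,b$, such that the following hold.
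\begin{itemize}
\item[\rm(i)] Let $\rho<0.77$ and $x_{-1},x_0\in B_\tau[x_*]$. However $y_0,\dots,y_{k-1}$ have been chosen in $B_r[x_*]$, the next subproblem has a solution in $B_r[x_*]$. Every run formed in this way satisfies
\begin{equation}\label{eq:rate}
\|x_k-x_*\|\le cq^k\|x_0-x_*\|.
\end{equation}
\item[\rm(ii)] Let $\rho<\rho_*$ and $x_{-1},x_0\in B_\tau[x_*]$. For every run with $y_j\in B_r[x_*]$, estimate \eqref{eq:rate} holds as long as $\|x_0-x_*\|\ge\dots\ge\|x_k-x_*\|$.
\item[\rm(iii)] For every $\rho<1$, the conclusions of {\rm(i)} hold with $\tau e^{-c_1n}$ in place of $\tau$ and $e^{c_1n}$ in place of $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Translate $x_*$ to $0$. It suffices to treat each case with its own constants, so take $\eta,q,c$ from the corresponding case of Proposition~\ref{pr:seq}. Put $\rho'=\rho+\eta<1$, and choose $r>0$ and $\tau$ such that
\[
r\le\min\{a,\kappa b/2\},\qquad\kappa(2L+4M)r\le\eta,\qquad c\tau=(1-q)(1-\rho')r.
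\]
In case (iii), this $\tau$ is a constant multiple of $e^{-c_1n}$. Since $B_r[0]\subseteq C$, the runs in question have $x_{j+1}=y_j$.

Suppose inductively that \eqref{eq:rec} holds for the steps preceding $x_k$. By Proposition~\ref{pr:seq}, $\|x_j\|\le cq^j\tau$ for $0\le j\le k$. Then \eqref{eq:B} and (A0) give
\[
\|D_k\|\le\frac L2\sum_{j<k}\big(\|x_j\|+\|x_{j+1}\|\big)\le Lr.
\]
Subproblem \eqref{eq:sub} is equivalent to $R(y)\in G(y)$, where
\[
R(y):=f(y)+g(y)-f(x_k)-g(x_k)-\big(B_k+[x_{k-1},x_k;g]\big)(y-x_k).
\]
For $y,y'\in B_r[0]$, inserting $[x_k,y;g]$ and using (A1) twice gives $\|[y,y';g]-[x_{k-1},x_k;g]\|\le4Mr$. Consequently,
\begin{equation}\label{eq:R}
\kappa\|R(y)-R(y')\|\le\rho\|T_k(y-y')\|+\eta\|y-y'\|\le\rho'\|y-y'\|.
\end{equation}
Since $R(x_k)=0$, the function $R$ maps $B_r[0]$ into $B_b[0]$.

To solve the subproblem we use the Lyusternik--Graves iteration. Put $z_{-1}=x_k$ and $z_0=0$, so that $R(z_{-1})\in G(z_0)$. By (A2), \eqref{eq:R} and the closedness of the graph, we can successively choose $z_{j+1}\in G^{-1}(R(z_j))$ with
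\[
\|z_{j+1}-z_j\|\le\rho'\|z_j-z_{j-1}\|.
\]
These points stay in $B_r[0]$, because $\|x_k\|/(1-\rho')\le r$. Their limit solves the subproblem.

Finally, suppose that the method has not stopped, and let $y_k\in B_r[0]$ be any solution of the subproblem. Then $y_k\ne x_k$. By \eqref{eq:subreg} and \eqref{eq:R} with $y'=x_k$, inequality \eqref{eq:rec} holds at step $k$. This completes the induction, and Proposition~\ref{pr:seq} gives \eqref{eq:rate}.
\end{proof}

\begin{remark}
For $\rho>1/2$ one cannot take $c=1$ in part (i). If $G(x)=f(x)=x$ and $B_0=(1-\rho)I$, the first step multiplies the error by $\rho/(1-\rho)$.
\end{remark}

\subsection{Lower bounds}

In the next two examples the directions $u_k$ form a stationary sequence. Products of projections along such sequences were studied by Kwapie\'n and Mycielski \cite{KM}, and the Gram matrix calculation below follows Haller and Szwarc \cite{HS}.

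\begin{lemma}\label{le:stat}
Let $\phi(z)=\sum_{j\ge1}\phi_jz^j$ have real coefficients and satisfy $|\phi|<1$ in the unit disc. Let $\mu$ represent $K=(1-\phi)/(1+\phi)$ as in \eqref{eq:herglotz}, and suppose that $\mu$ vanishes near $1$. Regard $L^2(\mu)$ as a real Hilbert space and, for $\gamma\ge1$, put
\[
x_k(\zeta):=\frac{\gamma^k\zeta^k}{\gamma\zeta-1},\qquad s_k:=x_{k+1}-x_k.
\]
Then $\|x_k\|=\gamma^k\|x_0\|$ and $\|s_k\|=\gamma^k$. For every real polynomial $p(\zeta)=\sum_{k=0}^Np_k\zeta^k$,
\begin{equation}\label{eq:gram}
\Big\|\sum_kp_k\gamma^{-k}x_{k+1}\Big\|^2\le\gamma\int\frac{|p|^2}{|1-\zeta|^2}\,d\mu,\qquad
\Big\|\sum_kp_kT_ku_k\Big\|^2\ge\int|p|^2(1-|\phi|^2)\,d\lambda.
\end{equation}
\end{lemma}

\begin{proof}
We have $s_k=\gamma^k\zeta^k$ and $u_k=\zeta^k$. The first inequality follows from $|\gamma\zeta-1|^2\ge\gamma|\zeta-1|^2$.

The moments $\mu_j=\int\bar\zeta^jd\mu$ satisfy $\sum_{j\ge0}\mu_jz^j=(1+K)/2=1/(1+\phi)$. They are therefore real, and $\ip{u_i}{u_j}=\mu_{|i-j|}$. The same identity shows that $u_k+\sum_{i=1}^j\phi_iu_{k-i}$ is orthogonal to $u_{k-j}$ for $1\le j\le k$. By induction on $j$, this vector equals $P_{k-j}\cdots P_{k-1}u_k$. In particular,
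\[
T_ku_k=u_k+\sum_{i=1}^k\phi_iu_{k-i}.
\]
Let $\Gamma$ and $\Phi$ be the lower triangular Toeplitz matrices of order $N+1$ with entries $\mu_{i-j}$ and $\phi_{i-j}$, where $\phi_0=0$. Then $(I+\Phi)\Gamma=I$. The Gram matrix of the vectors $T_ku_k$ is thus
\[
(I+\Phi)(\Gamma+\Gamma^\top-I)(I+\Phi)^\top=I-\Phi\Phi^\top.
\]
The entries of $\Phi^\top(p_0,\dots,p_N)^\top$ are the Fourier coefficients of $\bar\phi p$ with indices $0,\dots,N$. Bessel's inequality now gives the second estimate.
\end{proof}

The first example is a linear equation. Its subproblems have unique solutions, so it also limits theorems that assert only the existence of a convergent run.

\begin{theorem}\label{th:lin}
Let $5/6\le\rho<1$ and $\gamma=(6\rho/5)^2$. For every $n\ge2$ there are $x_0\in\R^n\setminus\{0\}$ and $B_0$ with $\|B_0-I\|\le\rho$ such that Broyden's method for the equation $x=0$ satisfies
\[
\|x_k\|=\gamma^k\|x_0\|,\qquad0\le k\le n-1.
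\]
In $\ell^2$ there are $x_0\ne0$ and $B_0$, with the same bound, for which this holds for all $k$.
\end{theorem}

\begin{proof}
With $w=(1-z)/(1+z)$, define
\[
K(z):=\frac{\frac73\,w}{\frac65+\sqrt{w^2+Y_0}},\qquad Y_0:=\frac{64}{225}.
\]
Then $K(0)=1$. Both terms of $\frac{7}{3K}=\frac6{5w}+\sqrt{1+Y_0/w^2}$ have positive real part in the disc, so $\operatorname{Re}K>0$. Moreover, $K$ is continuous on the closed disc. Hence $\phi=(1-K)/(1+K)$ has real coefficients, $|\phi|<1$ in the disc, and
\begin{equation}\label{eq:dens}
d\mu=\operatorname{Re}K\,d\lambda=\tfrac14|1+K|^2(1-|\phi|^2)\,d\lambda.
\end{equation}
On the circle, write $w=iy$ and $Y=y^2$. For $Y\le Y_0$ the value of $K$ is purely imaginary. Thus $\mu$ vanishes near $1$, and Lemma~\ref{le:stat} applies.

We claim that
\begin{equation}\label{eq:key}
\frac{|1+K(\zeta)|^2}{4|1-\zeta|^2}\le\frac{25}{36}\qquad\mbox{for }Y>Y_0.
\end{equation}
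By symmetry let $y>0$, and put $v=\sqrt{Y-Y_0}$. The left side of \eqref{eq:key} equals
\[
\frac{\frac{36}{25}+(v+\frac73y)^2}{\frac{36}{25}+v^2}\cdot\frac{1+Y}{16Y}.
\]
Since $(v+\frac73y)^2=\frac{100}9Y-\frac{10}3Y_0-\frac73(y-v)^2$, the claim is equivalent to
\[
\frac{140}{81}\,\frac Y{1+Y}+\frac73(y-v)^2\ge\frac{332}{675}.
\]
The right side is less than $0.492$. For $Y\ge2/5$, the first term is at least $40/81>0.493$. For $Y_0<Y\le2/5$, the first term exceeds $0.382$, and the second exceeds $0.117$ because $y-v\ge Y_0/(2y)$. This proves \eqref{eq:key}.

Combining \eqref{eq:gram}, \eqref{eq:dens} and \eqref{eq:key} with $25\gamma/36=\rho^2$, we obtain
\[
\Big\|\sum_kp_k\gamma^{-k}x_{k+1}\Big\|\le\rho\Big\|\sum_kp_kT_ku_k\Big\|
\]
for all finite real sequences $(p_k)$. Identify the real span of $x_0,\dots,x_{n-1}$ isometrically with a subspace of $\R^n$. By the last inequality, the equations
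\[
E\,T_ks_k=-x_{k+1},\qquad0\le k\le n-2,
\]
define a linear map of norm at most $\rho$ on the span of these vectors $T_ks_k$. Extend it by zero on the orthogonal complement, and put $B_0=I+E$.

If the method has produced $x_0,\dots,x_k$, then $B_k=I+ET_k$ by \eqref{eq:B}. This matrix is invertible, and $x_k+B_ks_k=x_{k+1}+ET_ks_k=0$. Hence the next iterate is $x_{k+1}$. For $\ell^2$, apply the same construction to the closed span of all the $x_k$.
\end{proof}

A modification of the equation away from $0$ turns this growth into a bound on the radius. For $\gamma>1$, fix a smooth function $\psi$ that equals $1$ on $[0,1/\gamma]$ and $0$ on $[1,\infty)$, and set
\begin{equation}\label{eq:fg}
f_\gamma(x):=\psi(\|x\|)\,x.
\end{equation}
With $g=0$ and $F\equiv\{0\}$, assumptions (A0)--(A3) hold at $x_*=0$. The constants are $\kappa=1$, $M=0$, $a=b=1/(2\gamma)$, and an $L$ that does not depend on $n$.

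\begin{corollary}\label{cor:radius}
Let $5/6<\rho<1$, $\gamma=(6\rho/5)^2$ and $n\ge2$. There are $B_0$ with $\|B_0-I\|\le\rho$ and $x_0$ with $\|x_0\|=\gamma^{1-n}$ from which Broyden's method for $f_\gamma(x)=0$ stops at distance $1$ from $x_*=0$. The radius of convergence to $x_*$, minimized over all $B_0$ with $\|B_0-I\|\le\rho$, is $e^{-\Theta(n)}$.
\end{corollary}

\begin{proof}
Scale the run of Theorem~\ref{th:lin} so that $\|x_{n-1}\|=1$. It is computed from values in $B_{1/\gamma}[0]$, where $f_\gamma$ is the identity, and $f_\gamma(x_{n-1})=0$. The lower bound on the radius is Theorem~\ref{th:conv}(iii).
\end{proof}

For a generalized equation we need only compare the norms of individual vectors in \eqref{eq:gram}. This leads to the constant $\rho_*$.

\begin{theorem}\label{th:ge}
Let $f=g=0$, $C=\Omega=\R^n$ and $F(x)=\{v:\|v\|\ge\|x\|\}$. Then {\bf(A0)}--{\bf(A3)} hold at $x_*=0$ with $\kappa=1$, $L=M=0$ and arbitrary $a,b$. Let $\rho\ge\rho_*$, $1\le\gamma\le(\rho/\rho_*)^2$ and $B_0=\rho I$. Every neighborhood of $0$ contains the initial segment $x_0,\dots,x_{n-1}$ of a run with
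\[
\|x_k\|=\gamma^k\|x_0\|>0,\qquad0\le k\le n-1.
\]
\end{theorem}

\begin{proof}
Both $\operatorname{dist}(x,F^{-1}(v))$ and $\operatorname{dist}(v,F(x))$ equal $\max\{\|x\|-\|v\|,0\}$, which gives the assumptions. By \eqref{eq:B}, $B_k=\rho T_k$. Thus \eqref{eq:sub} is the inequality $\|x_{k+1}\|\le\rho\|T_ks_k\|$.

Put $\beta=\omega_*/2$ and define
\[
W(e^{2it}):=\min\Big\{1,\frac{\sin^2\beta}{\sin^2t}\Big\},\qquad
\phi(z):=z\exp\Big(\frac12\int\frac{\zeta+z}{\zeta-z}\log W(\zeta)\,d\lambda\Big).
\]
Since $W\le1$ and $W(\bar\zeta)=W(\zeta)$, the function $\phi$ has real coefficients and $|\phi|<1$ in the disc. Near $1$ we have $W=1$, so $\phi$ is analytic there and has modulus one on the circle. By symmetry, $\phi(1)=1$. It follows that $K=(1-\phi)/(1+\phi)$ is analytic near $1$ and purely imaginary on the circle there. Hence $\mu$ vanishes near $1$, and Lemma~\ref{le:stat} applies.

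Logarithmic differentiation and an integration by parts give
\[
\phi'(1)=1-\int\frac{\log W}{|1-\zeta|^2}\,d\lambda
=1+\frac1\pi\int_\beta^{\pi/2}\cot^2t\,dt=\frac12+\frac{\beta+\cot\beta}\pi.
\]
Differentiating \eqref{eq:herglotz} at $1$, and using $|\phi|^2=W$ on the circle, we find
\[
I_1:=\int\frac{d\mu}{|1-\zeta|^2}=\frac{\phi'(1)}4,\qquad
I_2:=\int(1-|\phi|^2)\,d\lambda=1-\frac{2\beta+\sin2\beta}\pi.
\]
Therefore $\pi(16I_1\sin^2\beta-I_2)=\chi(\omega_*)=0$, that is, $I_1=\rho_*^2I_2$. Applying \eqref{eq:gram} to $p=\zeta^k$ yields
\[
\|x_{k+1}\|^2\le\gamma I_1\|s_k\|^2\le\rho^2I_2\|s_k\|^2\le\rho^2\|T_ks_k\|^2.
\]
It remains to embed $x_0,\dots,x_{n-1}$ isometrically in $\R^n$ and rescale them.
\end{proof}

\begin{remark}
Take $\rho=\rho_*$ and $\gamma=1$. The errors are then constant for $n-1$ steps, which contradicts \eqref{eq:rate} as soon as $cq^{n-1}<1$. Hence the bound in Theorem~\ref{th:conv}(ii) is exact, and the best bound in Theorem~\ref{th:conv}(i) lies in $[0.77,\rho_*]$. This example concerns guarantees for every run, since $y_k=0$ also solves its subproblems.
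\end{remark}

\subsection{Active constraints}

The condition $B_a[x_*]\subseteq C$ cannot be dropped from Theorem~\ref{th:conv}, even under \eqref{eq:old}. In the last example, the CondG procedure moves away from the solution along the vertices of a simplex.

\begin{theorem}\label{th:condg}
Let $n\ge4$, $\gamma=1.04$, $g=0$ and $F\equiv\{0\}$, and let $f$ be the identity or the function $f_\gamma$ in \eqref{eq:fg}. There are a simplex $C\subset\R^n$ with vertex $x_*=0$, a point $x_0\in C$ and a matrix $B_0$ with $\|B_0-I\|<0.495$ such that, for any forcing terms $\theta_k\in[1/4,1/2]$, every run from $x_0$ satisfies
\[
\|x_k\|=\gamma^{k-(n-3)},\qquad0\le k\le n-3.
\]
For $f=f_\gamma$, the run stops at $x_{n-3}$, at distance $1$ from $x_*$.
\end{theorem}

\begin{proof}
Put $N=n-3$. Label the coordinate vectors $e_{-1},\dots,e_{N+1}$, and let $e_{-2}=e_{N+2}=0$. Define
\[
B_0e_j=0.52\,e_j+0.06\,(e_{j+1}-e_{j-1}).
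\]
Then $B_0-I$ is the sum of $-0.48I$ and a skew-symmetric matrix of norm at most $0.12$. Hence $\|B_0-I\|^2\le0.2448<0.495^2$. For $0\le k\le N$, let $t_k=\gamma^{k-N}/\sqrt{0.2776}$ and $v_k=t_kB_0e_k$, so that $\|v_k\|=\gamma^{k-N}$. Take
\[
C=\operatorname{conv}\{0,v_0,\dots,v_N\},\qquad x_0=v_0.
\]

Let $k<N$. Suppose that $x_k=v_k$, that $u_j=-e_j$ for $0\le j<k$, and that $B_k=I+(B_0-I)T_k$. Then $B_k$ is invertible and $B_ke_k=B_0e_k$, so $s_k=-t_ke_k$. In the coordinates $k-1,\dots,k+2$, outside which these vectors vanish,
\begin{align*}
x_k/t_k&=(-0.06,\ 0.52,\ 0.06,\ 0),\\
y_k/t_k&=(-0.06,\ -0.48,\ 0.06,\ 0),\\
v_{k+1}/t_k&=(0,\ -0.0624,\ 0.5408,\ 0.0624).
\end{align*}
Since $\|y_k\|<\|x_k\|\le1/\gamma$, the function $f$ is the identity on $[x_k,y_k]$. Thus $B_{k+1}$ has the required form.

The $k$th coordinate attains its minimum over $C$ only at $v_{k+1}$. This shows that $y_k\notin C$, and that the first linear subproblem of Algorithm~\ref{alg:condg} returns $v_{k+1}$. The gap is $0.5824\,t_k^2$. It exceeds $\theta_kt_k^2$, and it also exceeds $\|v_{k+1}-x_k\|^2$, which is less than $0.578\,t_k^2$. The procedure therefore takes a full step to $v_{k+1}$.

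At this point the residual is
\[
r:=v_{k+1}-y_k=t_k\,(0.06,\ 0.4176,\ 0.4808,\ 0.0624),
\]
and $\ip r{v_{k+1}}<0.238\,t_k^2$. The numbers
\[
\ip r{v_j}=t_j\big(0.52\,r_j+0.06\,(r_{j+1}-r_{j-1})\big)
\]
are nonnegative except for $j=k+3$, where the value exceeds $-0.005\,t_k^2$. The new gap is less than $0.243\,t_k^2<\theta_k\|s_k\|^2$, so $x_{k+1}=v_{k+1}$. This completes the induction. Finally, $f_\gamma(v_N)=0$.
\end{proof}

\begin{remark}
The two bounds in \eqref{eq:old} are stated separately in \cite{SFS}, but the contraction estimate in the proof there needs the joint condition $2\rho+\sqrt{2\sup_k\theta_k}<1$. Theorem~\ref{th:condg} shows that some further restriction is necessary. Under \eqref{eq:old} alone, no radius of convergence can depend only on $\kappa,\delta,L,M,a,b$ and the forcing terms.
\end{remark}

\section{Conclusions}\label{sec:con}

At isolated interior solutions satisfying (A0)--(A2), the constant $1/2$ in the condition on $B_0$ can be raised to $0.77$ with a radius and an R-linear rate independent of the dimension. It cannot be raised beyond $\rho_*\approx0.8027$ if every local run is to be covered, or beyond $5/6$ even for linear systems. The constant $\rho_*$ is exact for runs with nonincreasing errors. We have not determined whether it is also the threshold for all runs. Also open are the exact threshold for linear systems, which lies in $[0.77,5/6]$, and the exact dimension-free region for $\rho$ and the forcing terms at boundary solutions.

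\begin{thebibliography}{99}\small

\bibitem{ABDL} F.~J. Arag\'on Artacho, A.~Belyakov, A.~L. Dontchev and M.~L\'opez, Local convergence of quasi-Newton methods under metric regularity, \emph{Comput. Optim. Appl.} 58 (2014), 225--247.

\bibitem{Broyden} C.~G. Broyden, A class of methods for solving nonlinear simultaneous equations, \emph{Math. Comp.} 19 (1965), 577--593.

\bibitem{BDM} C.~G. Broyden, J.~E. Dennis and J.~J. Mor\'e, On the local and superlinear convergence of quasi-Newton methods, \emph{J. Inst. Math. Appl.} 12 (1973), 223--245.

\bibitem{Catinas} E.~C\u{a}tina\c{s}, On some iterative methods for solving nonlinear equations, \emph{Rev. Anal. Num\'er. Th\'eor. Approx.} 23 (1994), 47--53.

\bibitem{SFS} P.~C. da Silva Junior, O.~P. Ferreira and G.~N. Silva, Broyden quasi-Newton secant-type method for solving constrained mixed generalized equations, arXiv:2503.06206, 2025.

\bibitem{OFS} F.~R. de Oliveira, O.~P. Ferreira and G.~N. Silva, Newton's method with feasible inexact projections for solving constrained generalized equations, \emph{Comput. Optim. Appl.} 72 (2019), 159--177.

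\bibitem{DR} A.~L. Dontchev and R.~T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, 2nd ed., Springer, 2014.

\bibitem{Garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{Gay} D.~M. Gay, Some convergence properties of Broyden's method, \emph{SIAM J. Numer. Anal.} 16 (1979), 623--630.

\bibitem{GP} M.~H. Geoffroy and A.~Pi\'etrus, Local convergence of some iterative methods for generalized equations, \emph{J. Math. Anal. Appl.} 290 (2004), 497--505.

\bibitem{GM} M.~L.~N. Gon\c{c}alves and J.~G. Melo, A Newton conditional gradient method for constrained nonlinear systems, \emph{J. Comput. Appl. Math.} 311 (2017), 473--483.

\bibitem{Griewank} A.~Griewank, The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces, \emph{SIAM J. Numer. Anal.} 24 (1987), 684--705.

\bibitem{HS} R.~Haller and R.~Szwarc, Kaczmarz algorithm in Hilbert space, \emph{Studia Math.} 169 (2005), 123--132.

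\bibitem{KM} S.~Kwapie\'n and J.~Mycielski, On the Kaczmarz algorithm of approximation in infinite-dimensional spaces, \emph{Studia Math.} 148 (2001), 75--86.

\bibitem{LYZ} D.~Lin, H.~Ye and Z.~Zhang, Explicit superlinear convergence rates of Broyden's methods in nonlinear equations, arXiv:2109.01974, 2021.

\bibitem{Musk} N.~I. Muskhelishvili, \emph{Singular Integral Equations}, Noordhoff, 1953.

\bibitem{Sachs} E.~W. Sachs, Broyden's method in Hilbert space, \emph{Math. Programming} 35 (1986), 71--82.

\end{thebibliography}

\end{document}
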